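\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\head}[1]{\bigskip\bigskip\noindent{\bf\large #1}\par\nopagebreak\bigskip}
\begin{document}

\begin{center}
{\Large\bf A Sparsity-Adaptive $m$D-SPM for Solving\\[2pt] Positive Definite Linear Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
In [D. K. Salkuyeh, A generalization of the 2D-DSPM for solving linear system of equations, arXiv:0906.1798], a symmetric positive definite system of order $n$ is solved by repeated projection onto the $m$ coordinates of largest residual. The estimate given there for this method, the $m$D-SPM, amounts to $(n\kappa/m)\log(1/\varepsilon)$ steps, where $\kappa$ is the condition number. We put one more projection, of dimension at most $3+\log_2(n/m)$, in front of each step. The bound then depends on the number of significant components of the solution. Starting from zero, in exact arithmetic and for every $s$ with $m\le s\le n$, after
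\[
O\big(m^{-1}\min\{s\kappa,\sqrt{ns\kappa}\,\}\log(2/\varepsilon)\big)
\]
steps the squared energy error exceeds that of the best $s$-term approximation by at most $\varepsilon$ times its initial value. The method is deterministic, needs neither $s$ nor $\kappa$, uses at most $21m$ matrix columns per step on average, and keeps the old contraction factor. For even $s$ and $24\le\kappa\le 6n/s$, we also show that any method reading the matrix by columns needs of the order of $s\kappa$ columns in the worst case.

\head{1. Introduction}

We are concerned with the system
\begin{equation}\label{sys}
Ax=b,
\end{equation}
in which $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD). Its solution is denoted by $x_*$. Given an approximation $x$ and a subspace $\mathcal K$, the projection step from $x$ onto $\mathcal K$ produces the vector $x^+$ determined by
\begin{equation}\label{proj}
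x^+\in x+\mathcal K,\qquad b-Ax^+\perp\mathcal K .
\end{equation}
This vector minimizes the $A$-norm of the error on $x+\mathcal K$ \cite{Saad}.

Ujevi\'c \cite{Ujevic} modified the Gauss-Seidel method by making two one-dimensional projections in succession, and Jing and Huang \cite{Jing} merged them into a two-dimensional one. Salkuyeh \cite{Sal} passed to $m$ dimensions. In his algorithm, which we call the $m$D-SPM, $\mathcal K$ is spanned by the coordinate vectors belonging to the $m$ components of $r_k=b-Ax_k$ of largest modulus. His main result \cite[Theorem 3]{Sal} says that the errors $d_k=x_*-x_k$ satisfy
\begin{equation}\label{old}
\|d_k\|_A^2-\|d_{k+1}\|_A^2\ge\frac{m}{n\lambda_{\max}(A)}\|r_k\|_2^2 .
\end{equation}
With $\kappa=\lambda_{\max}(A)/\lambda_{\min}(A)$, this gives the contraction factor $1-m/(n\kappa)$. The factor contains $n$ even if only a few components of $x_*$ matter.

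In this paper we give a version of the $m$D-SPM that adapts to the solution. Let $\sigma_s$ be the $A$-norm error of the best approximation of $x_*$ with at most $s$ nonzero components. We prove that, for all $m\le s\le n$ and $0<\varepsilon\le1$ at once, the new method started from $x_0=0$ satisfies
\begin{equation}\label{intro}
\|d_k\|_A^2\le\sigma_s^2+\varepsilon\|d_0\|_A^2
\quad\hbox{whenever}\quad
k\ge\frac Cm\min\{s\kappa,\sqrt{ns\kappa}\,\}\log_2\frac2\varepsilon ,
\end{equation}
where $C$ is an absolute constant. Theorem 2 is in fact sharper, since it involves only principal submatrices of $A$ of order $m$ and of $A^{-1}$ of order $s$. As $\sigma_n=0$, the estimate also covers solutions that are not sparse. For a solution with $s$ nonzero components, the best earlier bounds known to us in terms of $n$, $s$ and $\kappa$ require of the order of $\min\{s\kappa,n\sqrt\kappa\}$ columns of $A$ per digit of accuracy. Ours is $\min\{s\kappa,\sqrt{ns\kappa}\}$, which is smaller by a factor of up to $\sqrt{n/s}$.

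The following conventions are used. We write $\langle x,y\rangle=y^Tx$, $\|x\|_A^2=x^TAx$ and
\[
F(x)=\|x_*-x\|_A^2,\qquad \tau=n/m\quad(1\le m\le n).
\]
A vector is $s$-sparse if it has at most $s$ nonzero components. For an index set $S$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. The vector $H_j(v)$ keeps the $j$ components of $v$ of largest modulus, ties being broken by index, and $H_j(v)=v$ for $j\ge n$. We use the norm $\|v\|_{(m)}=\|H_m(v)\|_2$. Arithmetic is exact and $x_0=0$. For another initial guess, one applies the results to the system $Ad=r_0$.

Section 2 recalls the $m$D-SPM and later work. Section 3 defines the new method and contains the convergence theorems and a lower bound. Section 4 gives the algorithm and its cost, Section 5 compares the bounds on two examples, and Section 6 concludes.

\head{2. A brief description of $m$D-SPM and later results}

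Let $r=b-Ax$, and let $E_m$ consist of the columns of the identity matrix that belong to the $m$ components of $r$ of largest modulus. A step of the $m$D-SPM is $x^+=x+E_m(E_m^TAE_m)^{-1}E_m^Tr$. Let $L\le\lambda_{\max}(A)$ be the largest eigenvalue of any principal submatrix of $A$ of order $m$. Then
\begin{equation}\label{gain}
F(x)-F(x^+)=(E_m^Tr)^T(E_m^TAE_m)^{-1}E_m^Tr\ \ge\ \|r\|_{(m)}^2/L ,
\end{equation}
and (\ref{old}) follows from $\|r\|_{(m)}^2\ge(m/n)\|r\|_2^2$.

For an integer $s$ with $m\le s\le n$, define
\begin{gather*}
\Gamma_s=\max\{w^TA^{-1}w:\ w\hbox{ is $s$-sparse},\ \|w\|_{(m)}\le1\},\\
K_s=L\Gamma_s,\qquad N_s=\min\{K_s,\sqrt{\tau K_s}\,\}.
\end{gather*}
These numbers are nondecreasing in $s$, and
\begin{equation}\label{Ks}
\frac sm\le K_s\le\frac sm\,\frac{L}{\lambda_{\min}(A)}\le\frac{s\kappa}m .
\end{equation}
The upper bound holds because $\|w\|_2^2\le(s/m)\|w\|_{(m)}^2$ for $s$-sparse $w$. For the lower bound, give $s$ fixed components of $w$ the values $\pm m^{-1/2}$, average over the signs, and use $(A^{-1})_{ii}\ge1/a_{ii}\ge1/L$. Since $s/m\le\min\{K_s,\tau\}$, we also have
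\begin{equation}\label{Ns}
\frac sm\le N_s,\qquad \frac sm\,K_s\le N_s^2 .
\end{equation}

From $F(x)=r^TA^{-1}r\le\Gamma_n\|r\|_{(m)}^2$ and (\ref{gain}) one gets
\begin{equation}\label{nut}
F(x^+)\le(1-1/K_n)F(x).
\end{equation}
This is the type of refinement obtained by Nutini et al.\ for single coordinates \cite{Nut1} and for blocks \cite{Nut2}. Accelerated coordinate methods \cite{LS,LFM} replace $\kappa$ by its square root, and randomized block and sketching methods \cite{RK,DNRY,DS} reduce the influence of the largest eigenvalues. None of these linear rates improves when $x_*$ is sparse.

Sparsity does enter the rates of methods from sparse approximation. Fully corrective greedy selection reaches the accuracy in (\ref{intro}) in $O(s\kappa\log(1/\varepsilon))$ steps \cite{Nat,SSZ}, but each step is a projection onto all coordinates chosen so far. Regularized hard thresholding \cite{AS} takes $O(\kappa)$ iterations per digit, with $O(s\kappa)$-sparse iterates. On the simplex and similar polytopes, the conditional gradient method of Garber and Meshi \cite{GM} has a rate in which the sparsity of the minimizer replaces the dimension. On the simplex this means $O(s\kappa)$ columns per digit. Adaptive wavelet methods \cite{CDD,GHS} attain best $s$-term rates by solving Galerkin systems on growing index sets.

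The order $s\kappa$ by itself is therefore not new. To our knowledge, the order $\sqrt{ns\kappa}$ is new. So is the fact that a single method, with projections of small dimension and no spectral or sparsity parameter, attains both orders for every $s$.

\head{3. Adaptive $m$-dimensional successive projection method}

The steps of the method are grouped in cycles, and the length $\ell$ of a cycle is a power of two. Let $u$ be the approximation at the beginning of a cycle. Step $t$ of the cycle, $0\le t<\ell$, applies two projections to the current approximation $x$.
\begin{itemize}
\item[(i)] Project from $x$ onto
\begin{equation}\label{W}
\mathcal W={\rm span}\big(\{x-u,\ z_t\}\cup\{u-H_{jm}(u):\ j=1,2,4,\ldots,\ell\}\big).
\end{equation}
Call the result $\widetilde x_t$ and put $\widetilde r_t=b-A\widetilde x_t$.
\item[(ii)] Make one step of the $m$D-SPM from $\widetilde x_t$.
\end{itemize}
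If $\widetilde r_t=0$ the method stops, and all later iterates are taken to be $x_*$. The approximation after $k$ steps, counted over all cycles, is $x_k$. Since $u-H_{jm}(u)=0$ for $j\ge\tau$, we have $\dim\mathcal W\le3+\log_2\tau$. Part (i) cannot increase $F$, so (\ref{nut}) gives
\begin{equation}\label{keep}
F(x_{k+1})\le(1-1/K_n)F(x_k)\le\Big(1-\frac m{n\kappa}\Big)F(x_k).
\end{equation}

We next define $z_t$. If $\ell<\tau$, then $z_t=0$ throughout the cycle. If $\ell\ge\tau$, put
\[
\eta=\frac1{4\sqrt{\tau\ell}},\qquad\theta=\tau\eta\le\frac14,\qquad
\psi(a)=\begin{cases}(1-|a|)^{-2},&|a|\le1-\tau^{-1/2},\\ \tau,&\hbox{otherwise},\end{cases}
\]
and let $\phi$ be given by $\phi''=\psi^2$, $\phi(0)=\phi'(0)=0$. Start the cycle with $g_0=z_0=0$ and set
\begin{equation}\label{gz}
\begin{aligned}
g_{t+1}&=g_t+\eta\sqrt m\;\widetilde r_t/\|\widetilde r_t\|_{(m)},\\
z_{t+1,i}&=\begin{cases}\phi'(g_{t+1,i}),&\hbox{if }|\phi'(g_{t+1,i})-z_{t,i}|>\theta\,\psi(g_{t+1,i}),\\ z_{t,i},&\hbox{otherwise},\end{cases}
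\end{aligned}
\end{equation}
where the second subscript denotes the component.

Finally, let $\ell_j$ be the length of the $j$th cycle and $\Delta_j$ the decrease of $F$ during it. With $\ell_1=1$ and $\Delta_0=\infty$, we choose
\begin{equation}\label{len}
\ell_{j+1}=\ell_j\ \hbox{ if }\Delta_j\le\tfrac12\Delta_{j-1},\qquad \ell_{j+1}=2\ell_j\ \hbox{ otherwise}.
\end{equation}

Several ideas here are borrowed. Restarting from a truncated iterate is used in \cite{CDD,JKT}. In (\ref{W}) the truncations serve only as search directions, so all levels can be offered together and the error never increases. The direction $x-u$ is that of the rescaled greedy algorithm \cite{Pet}. Acceleration through orthogonality to accumulated residuals goes back to Nemirovski; see \cite{NZ}. The relation $\widetilde r_t\perp z_t$ is an approximate form of Blackwell's condition for a potential \cite{CL}, and inverse powers are used to avoid a logarithmic factor in \cite{AB}. Restart lengths are adjusted by comparing successive decreases in \cite{ALK}.

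We need two lemmas. The first shows what the truncations achieve.

\bigskip
\noindent{\bf Lemma 1.} {\it Let $m\le s\le n$, let $y$ be $s$-sparse, let $u,q\in\mathbb R^n$, and put $\beta=\sqrt{\Gamma_s}\,\|q\|_{(m)}\|y-u\|_A$.
\begin{itemize}
\item[\rm(a)] If $s\le j\le2s$, then $\langle q,y-H_j(u)\rangle\le4\beta$.
\item[\rm(b)] If $u$ is $j$-sparse, then $\langle q,y-u\rangle\le(2+j/s)\beta$.
\end{itemize}}

\noindent{\bf Proof.} Put $v=y-u$. If $w$ is $s$-sparse and $\|w\|_{(m)}\le\|q\|_{(m)}$, then
\begin{equation}\label{cs}
\langle w,v\rangle\le(w^TA^{-1}w)^{1/2}\|v\|_A\le\beta .
\end{equation}
Splitting an index set $I$ into parts of at most $s$ elements, we get $\langle q,v_I\rangle\le\lceil|I|/s\rceil\beta$. Taking for $I$ the support of $v$ proves (b).

For (a), let $S$ be the support of $y$ and $J$ the set of the $\min\{j,n\}$ indices kept in $H_j(u)$. Then
\[
y-H_j(u)=v_{S\cup J}+u_{S\setminus J}.
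\]
As $|S\cup J|\le3s$, the first term contributes at most $3\beta$. As $|J|\ge|S|$, there is an injection $\pi:S\setminus J\to J\setminus S$, and it satisfies $|u_i|\le|u_{\pi(i)}|=|v_{\pi(i)}|$. Define $w_{\pi(i)}=|q_i|\,{\rm sign}(v_{\pi(i)})$ for $i\in S\setminus J$, and let the other components of $w$ be zero. Then $\langle q,u_{S\setminus J}\rangle\le\langle w,v\rangle\le\beta$ by (\ref{cs}). \hfill$\Box$

\bigskip
The second lemma shows that $z_t$ forces the normalized residuals to cancel, although on average only $O(m)$ of its components change in a step.

\bigskip
\noindent{\bf Lemma 2.} {\it In the first $t$ steps of a cycle, at most $18mt$ changes of components of $z$ are made. If the cycle is completed without stopping, then
\begin{equation}\label{bal}
\Big\|\sum_{t=0}^{\ell-1}\frac{\widetilde r_t}{\|\widetilde r_t\|_{(m)}}\Big\|_{(m)}\le\min\{\ell,\ 10\sqrt{\tau\ell}\,\}.
\end{equation}}

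\noindent{\bf Proof.} The bound $\ell$ is the triangle inequality, and for $\ell<\tau$ nothing more is needed. Let $\ell\ge\tau$.

For $|a|\le1-\tau^{-1/2}$, integration gives $6\phi(a)=\psi(a)-1-2|a|$. For larger $|a|$, the function $\psi$ is constant and $\phi$ increases with $|a|$. Hence
\begin{equation}\label{psi}
1\le\psi\le\tau,\qquad\psi\le6\phi+3 .
\end{equation}
Put $p_t=\sqrt m\,\widetilde r_t/\|\widetilde r_t\|_{(m)}$. For $\nu=1,2$, the $m$ largest of the numbers $|p_{t,i}|^\nu$ have sum at most $m$. Suppose that $g\in\mathbb R^n$ satisfies $\sum_i\phi(g_i)\le n$. By (\ref{psi}), the numbers $\psi(g_i)/(9\tau)$ lie in $[0,1]$ and have sum at most $m$. Therefore
\begin{equation}\label{wt}
\sum_i\psi(g_i)|p_{t,i}|^\nu\le9\tau m=9n,\qquad\nu=1,2 .
\end{equation}

Join the points $g_0,g_1,\ldots$ by the path $g(t+h)=g_t+h\eta p_t$, $0\le h\le1$, and put $\Phi(\zeta)=\sum_i\phi(g_i(\zeta))$. Then $\Phi(0)=0$, and we claim that $\Phi<n$ on the whole path. Otherwise let $\zeta_*\le\ell$ be the first point at which $\Phi=n$, so that (\ref{wt}) is valid on $[0,\zeta_*]$. We have $\langle z_t,p_t\rangle=0$ because $z_t\in\mathcal W$, and $|\phi'(g_{t,i})-z_{t,i}|\le\theta\psi(g_{t,i})$ by (\ref{gz}). So at an integer $t<\zeta_*$ the right derivative of $\Phi$ is
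\[
\eta\sum_i\big(\phi'(g_{t,i})-z_{t,i}\big)p_{t,i}\le9n\eta\theta=9n\tau\eta^2 .
\]
For $t<\zeta<\min\{t+1,\zeta_*\}$ we have
\[
\Phi''(\zeta)=\eta^2\sum_i\psi(g_i(\zeta))^2p_{t,i}^2\le9n\tau\eta^2 .
\]
Thus $\Phi(t+h)-\Phi(t)\le\frac{27}2n\tau\eta^2h$ for $0\le h\le1$ and $t+h\le\zeta_*$. Summing, we obtain $\Phi(\zeta_*)\le\frac{27}2n\tau\eta^2\ell=\frac{27}{32}n$. This contradiction proves the claim.

For $|a|\ge1$ we have $\phi(a)\ge\frac12\tau^2(|a|-1)^2$. Hence the vector with components $\max\{|g_{\ell,i}|-1,0\}$ has squared Euclidean norm at most $2n/\tau^2\le2m$. It follows that $\|g_\ell\|_{(m)}\le(1+\sqrt2)\sqrt m$. The sum in (\ref{bal}) equals $g_\ell/(\eta\sqrt m)$, and $4(1+\sqrt2)<10$. This proves (\ref{bal}).

To count the changes, let $\xi(a)=\int_0^a\psi$. The function $\psi$ is continuous and piecewise smooth, with $|\psi'|\le2\psi^2$. Hence
\[
|\ln\psi(a)-\ln\psi(c)|\le2|\xi(a)-\xi(c)| .
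\]
The $i$th component of $z$ always equals $\phi'(a)$, where $a$ is the value of $g_i$ at the last change of this component, or $a=0$ if there has been none. Let $c$ be the new value of $g_i$, and suppose that $|\xi(c)-\xi(a)|\le\theta/2$. Then $\psi\le e^\theta\psi(c)\le2\psi(c)$ between $a$ and $c$, so
\[
|\phi'(c)-\phi'(a)|=\Big|\int_a^c\psi^2\Big|\le2\psi(c)|\xi(c)-\xi(a)|\le\theta\psi(c),
\]
and no change is made. Each change therefore uses up at least $\theta/2$ of the total variation of $\xi(g_i(\zeta))$. By (\ref{wt}), these variations over $[0,t]$, summed over $i$, are at most $9n\eta t$. So there are at most $18n\eta t/\theta=18mt$ changes. \hfill$\Box$

\bigskip
We can now give the counterpart of (\ref{old}) for one cycle.

\bigskip
\noindent{\bf Theorem 1.} {\it Let $A$ be SPD and $m\le s\le n$. Suppose that a cycle of length $\ell$ starts from $u$ and decreases $F$ by $\Delta$. Then
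\begin{equation}\label{cyc}
\Delta\ge\frac{F(u)-\sigma_s^2}{(1+\omega)^2}
\end{equation}
holds in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\ell\ge s/m$ and $\omega=\min\{4\sqrt{K_s/\ell},\ 40\sqrt{\tau K_s}/\ell\}$;
\item[\rm(b)] $u$ is $j$-sparse and $\omega=(2+j/s)\sqrt{K_s/\ell}$.
\end{itemize}}

\noindent{\bf Proof.} Choose an $s$-sparse $y$ with $F(y)=\sigma_s^2$, and put $G=F(u)-F(y)$ and $D=\|y-u\|_A$. We may assume $G>\Delta$. Then $D>0$, and the method does not stop in this cycle. Expanding $F(y)$ about $u$ gives
\[
\langle b-Au,y-u\rangle=\tfrac12(G+D^2)\ge D\sqrt G .
\]
In step $t$ we have $\widetilde x_t-u\in\mathcal W$, so $\widetilde r_t\perp\widetilde x_t-u$. Consequently $\|\widetilde x_t-u\|_A^2=F(u)-F(\widetilde x_t)\le\Delta$. Since $\widetilde r_t=b-Au-A(\widetilde x_t-u)$, we get
\begin{equation}\label{corr}
\langle\widetilde r_t,y-u\rangle\ge D(\sqrt G-\sqrt\Delta)>0 .
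\end{equation}
Put $\rho_t=\|\widetilde r_t\|_{(m)}$ and $q=\sum_{t<\ell}\widetilde r_t/\rho_t$. By (\ref{gain}), $0<\sum_t\rho_t^2\le L\Delta$. The inequality between the harmonic and quadratic means then gives $\sum_t1/\rho_t\ge\ell^{3/2}/\sqrt{L\Delta}$. With (\ref{corr}) this yields
\begin{equation}\label{low}
\langle q,y-u\rangle\ge D(\sqrt G-\sqrt\Delta)\frac{\ell^{3/2}}{\sqrt{L\Delta}} .
\end{equation}

In case (a), let $i$ be the smallest power of two with $im\ge s$. Then $i\le\ell$ and $im\le2s$. Every $\widetilde r_t$ is orthogonal to $u-H_{im}(u)$, so $\langle q,y-u\rangle=\langle q,y-H_{im}(u)\rangle$. Lemma 1 thus gives
\[
\langle q,y-u\rangle\le\gamma\sqrt{\Gamma_s}\,\|q\|_{(m)}D,
\]
with $\gamma=4$ in case (a) and $\gamma=2+j/s$ in case (b). Comparing with (\ref{low}), we find
\[
\sqrt G\le\big(1+\gamma\sqrt{K_s}\,\|q\|_{(m)}\ell^{-3/2}\big)\sqrt\Delta .
\]
Now (\ref{cyc}) follows from (\ref{bal}). \hfill$\Box$

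\bigskip
By this theorem, a cycle whose length is of order $N_s$ removes a fixed part of $F-\sigma_s^2$. The method does not know $N_s$. The next theorem, our main result, shows that the rule (\ref{len}) loses only a constant factor.

\bigskip
\noindent{\bf Theorem 2.} {\it There is an absolute constant $C$ with the following property. Let $A$ be SPD, $1\le m\le s\le n$ and $0<\varepsilon\le1$. Then the iterates of the adaptive $m$D-SPM with $x_0=0$ satisfy
\begin{equation}\label{main}
\|d_k\|_A^2\le\sigma_s^2+\varepsilon\,\|d_{\lfloor k/2\rfloor}\|_A^2
\qquad\hbox{for all }\ k\ge CN_s\log_2(2/\varepsilon).
\end{equation}
In particular, {\rm(\ref{intro})} holds.}

\bigskip
\noindent{\bf Proof.} We show that $C=4\cdot10^5$ is admissible. Let $k$ be as in (\ref{main}), put $k'=\lfloor k/2\rfloor$, and suppose that
\begin{equation}\label{contra}
F(x_k)-\sigma_s^2>\varepsilon F(x_{k'}).
\end{equation}
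Then $F(x_{k'})\ge F(x_k)>0$. Let $R$ be the power of two with $400N_s\le R<800N_s$. We have $k\ge2R$, and $R\ge s/m$ by (\ref{Ns}). In case (a) of Theorem 1,
\begin{equation}\label{om}
\omega\le\max\{4\sqrt{N_s/\ell},\ 40N_s/\ell\},
\end{equation}
so $\omega\le1/5$ for $\ell\ge R$.

First we show that every cycle starting from one of $x_0,\ldots,x_k$ has length at most $2R$. If cycle $j+1$ is the first exception, then $\ell_{j+1}=4R$, $\ell_j=2R$ and $\ell_{j-1}\ge R$. Let $G$ be the value of $F-\sigma_s^2$ at the beginning of cycle $j-1$. Theorem 1 gives $\Delta_{j-1}\ge\frac{25}{36}G$, while (\ref{contra}) gives $\Delta_{j-1}+\Delta_j\le G$. Hence $\Delta_j\le\frac{11}{25}\Delta_{j-1}$, and (\ref{len}) does not double the length. This is a contradiction.

Call a cycle inner if it lies entirely between $x_{k'}$ and $x_k$. At most two cycles lie only partly in this range, so the inner cycles contain at least $k/2-4R$ steps. We claim that the decrease $\Delta$ in an inner cycle of length $\ell$ satisfies
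\begin{equation}\label{two}
\frac\varepsilon4\Big(\frac\ell k\Big)^4F(x_{k'})\le\Delta\le F(x_{k'}).
\end{equation}
The right inequality is clear. By (\ref{contra}), the left one follows if (\ref{cyc}) holds with some $\omega\le(k/\ell)^2$. If $\ell\ge s/m$, then (\ref{om}) gives $\omega\le k/\ell$. If $\ell<s/m$, then all earlier cycles have length less than $\tau$, so $z=0$ in them. In such cycles part (i) introduces no index that has not already been selected in part (ii). As $x_0=0$, the starting vector of our cycle is $km$-sparse. Case (b) of Theorem 1 and (\ref{Ns}) then give
\[
\omega=\Big(2+\frac{km}s\Big)\frac{\sqrt{K_s\ell}}{\ell}\le\frac{3k}\ell\cdot\frac{N_s}\ell\le\Big(\frac k\ell\Big)^2 .
\]
This proves (\ref{two}).

Suppose that exactly $c$ inner cycles have length $\ell$. They are consecutive, say with numbers $j,\ldots,j+c-1$. If $c\ge2$, then (\ref{len}) gives $\Delta_{j+c-2}\le2^{2-c}\Delta_j$. Put $\lambda=\log_2(1/\varepsilon)$. By (\ref{two}),
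\[
c\le4+\lambda+4\log_2(k/\ell),
\]
and this is also true for $c\le1$. Let $X=k/(2R)\ge1$. Summing over the possible lengths $\ell=2^{-i}\cdot2R$ and dividing by $2R$, we obtain
\[
\frac X2-2\le\sum_{i\ge0}2^{-i}(4+\lambda+4\log_2X+4i)=16+2\lambda+8\log_2X .
\]
The function $8\log_2X-X/4$ is largest at $X=32/\ln2$, where it is less than $33$. Therefore $X\le204+8\lambda$, and
\[
k<1600N_s(204+8\lambda)<CN_s(1+\lambda).
\]
This contradicts the choice of $k$ and proves (\ref{main}). Finally, (\ref{intro}) follows from (\ref{Ks}) and $F(x_{k'})\le F(x_0)$. \hfill$\Box$

\bigskip
Because (\ref{main}) contains $d_{\lfloor k/2\rfloor}$ in place of $d_0$, it can be iterated. In this way the method inherits every algebraic rate of best $s$-term approximation, with no logarithmic loss.

\bigskip
\noindent{\bf Corollary.} {\it Let $\alpha>0$. In the setting of Theorem 2, suppose that $\|x_*\|_A\le M$ and $\sigma_s\le M(m/s)^\alpha$ for $m\le s\le n$. Then, with a constant $C_\alpha$ depending only on $\alpha$,
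\[
\|d_k\|_A\le C_\alpha M\Big(\min\Big\{\frac\kappa k,\ \frac{\tau\kappa}{k^2}\Big\}\Big)^\alpha,\qquad k\ge1 .
\]}

\noindent{\bf Proof.} Put $f(k)=\max\{k/\kappa,k^2/(\tau\kappa)\}$, $\varepsilon=\frac12\,9^{-2\alpha}$, $B=C\log_2(2/\varepsilon)$ and $U_k=M^2(2B^2/f(k))^{2\alpha}$. We show by induction that $F(x_k)\le2U_k$.

If $f(k)\le B^2$, which includes $k=1$, then $F(x_k)\le M^2\le U_k$. Otherwise take $s=\min\{n,\lfloor mf(k)/B^2\rfloor\}\ge m$. Then $\sigma_s^2\le U_k$, where we use $\sigma_n=0$ if $s=n$. Also $s/m\le f(k)/B^2\le f(k/B)$, so $N_s\le k/B$ by (\ref{Ks}). Since $f(\lfloor k/2\rfloor)\ge f(k)/9$ for $k\ge2$, Theorem 2 and the induction hypothesis give $F(x_k)\le U_k+2\varepsilon\,9^{2\alpha}U_k=2U_k$. \hfill$\Box$

\bigskip
One may ask whether $s\sqrt\kappa$ could replace the minimum in (\ref{intro}). The answer is no. By a column algorithm we mean any procedure, deterministic or randomized, that is given $b$ and the diagonal of $A$, reads columns of $A$ chosen adaptively, and returns a vector $\widehat x$. Its memory and arithmetic are not restricted.

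\bigskip
\noindent{\bf Theorem 3.} {\it Let $s\ge2$ be even, $\kappa_0\ge24$ and $n\ge s\kappa_0/6$. For every column algorithm that reads at most $s\kappa_0/200$ columns, there is an SPD system of order $n$, with $\kappa\le\kappa_0$ and an $s$-sparse solution $x_*\ne0$, on which
\[
\mathbb E\,\|x_*-\widehat x\|_A^2\ge\tfrac14\|x_*\|_A^2 .
\]}

\noindent{\bf Proof.} Let $p=\lfloor\kappa_0/3\rfloor$. Then $p\ge8$ and $p\ge\kappa_0/4$, so at most $Q=sp/48$ columns are read. Let $e\in\mathbb R^p$ be the vector of ones. For a pair $i\ne j$, put
\[
B=ee^T+p\,(I-e_ie_j^T-e_je_i^T).
\]
Then $B(e_i+e_j)/2=e$ and $\lambda_{\max}(B)\le3p$. Write $v\in\mathbb R^p$ as $v=a(e_i+e_j)/\sqrt2+w$ with $w_i+w_j=0$. From $\sqrt2\,a=e^Tv-e^Tw$ we get $a^2\le(e^Tv)^2+(p-2)\|w\|_2^2$. Hence
\[
\|v\|_2^2\le(e^Tv)^2+p\|w\|_2^2\le v^TBv,
\]
and the spectrum of $B$ lies in $[1,3p]$.

Let $A$ be block diagonal, with $s/2$ such blocks and a last block $(p+1)I$ of order $n-sp/2\ge0$. Choose the pairs independently and uniformly at random. Let $b$ equal $e$ on each of the $s/2$ blocks and zero elsewhere. Then $\kappa\le\kappa_0$, the solution is $s$-sparse, and $\|x_*\|_A^2=s/2$. By averaging, it suffices to prove the inequality for a deterministic algorithm and this random matrix. We may assume that no column is read twice.

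Neither $b$ nor the diagonal depends on the pairs. A column of $B$ with index $l$ outside the pair is $e+pe_l$. So, as long as the pair of a block has not been hit, it is uniformly distributed among the pairs of unread indices of that block, given everything seen so far.

Call one of the $s/2$ blocks intact if its pair has not been hit and at most $p/2$ of its columns have been read. A reading in an intact block hits the pair with conditional probability at most $4/p$. At most $2Q/p$ blocks are read more than $p/2$ times. Thus the expected number of blocks that are intact at the end is at least $s/2-6Q/p=3s/8$.

Let $v$ be the part of $\widehat x$ in such a block. Its contribution to $F(\widehat x)$ is
\[
(1-e^Tv)^2+p\,(\|v\|_2^2-2v_iv_j).
\]
Given everything seen, the expectation of $2v_iv_j\le v_i^2+v_j^2$ is at most $(4/p)\|v\|_2^2\le\frac12\|v\|_2^2$. As $p\|v\|_2^2\ge(e^Tv)^2$, the expected contribution is at least $(1-e^Tv)^2+\frac12(e^Tv)^2\ge\frac13$. Therefore $\mathbb E\,F(\widehat x)\ge s/8$. \hfill$\Box$

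\bigskip
Together with the column count of the next section, this shows that the order $s\kappa$ in (\ref{intro}) is optimal for any fixed $\varepsilon<1/4$, in the range covered by Theorem 3. We do not claim optimality of the factor $\log(1/\varepsilon)$, or of the order $\sqrt{ns\kappa}$ when $s\kappa$ is much larger than $n$.

\head{4. Algorithm and its implementation}

The method of Section 3 can be written as follows.

\bigskip
\underline{{\bf Algorithm 1:} Adaptive $m$D-SPM}
\begin{itemize}\setlength{\itemsep}{-2pt}
\item[1.] Set $x:=0$, $r:=b$, $\ell:=1$, $\Delta_{\rm old}:=\infty$
\item[2.] Repeat
\item[3.] \qquad $u:=x$, $r_u:=r$, $g:=0$, $z:=0$
\item[4.] \qquad Form $u-H_{jm}(u)$ and $A(u-H_{jm}(u))$ for $j=1,2,4,\ldots,\ell$ with $j<\tau$
\item[5.] \qquad For $t=0,\ldots,\ell-1$, Do
\item[6.] \qquad\qquad Project onto the subspace (\ref{W}), update $x$ and $r$, and stop if $r=0$
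\item[7.] \qquad\qquad If $\ell\ge\tau$, update $g$ and $z$ by (\ref{gz}), and update $Az$
\item[8.] \qquad\qquad Make one step of the $m$D-SPM, and update $x$ and $r$
\item[9.] \qquad EndDo
\item[10.] \qquad $\Delta:=\langle r_u+r,x-u\rangle$; if $\Delta>\Delta_{\rm old}/2$ then $\ell:=2\ell$
\item[11.] \qquad $\Delta_{\rm old}:=\Delta$
\item[12.] until $r$ is small enough
\end{itemize}

The number in line 10 equals $F(u)-F(x)$, so $x_*$ is not needed. The matrix $A$ enters in three places, and we count its columns with repetition. Line 8 uses $m$ columns. Line 7 uses one column for each changed component of $z$, which by Lemma 2 is at most $18m$ per step on average. In line 4 we know $Au=b-r_u$, and the vectors $AH_{jm}(u)$ are partial sums of a single combination of at most $\ell m$ columns. The first cycle has $u=0$, and every other cycle follows one of length at least $\ell/2$. So line 4 costs at most $2m$ columns per step. Altogether, {\it the first $k$ steps use at most $21km$ columns of $A$.}

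Line 6 needs no further column, since $A(x-u)=r_u-r$. Let $\nu\le3+\log_2\min\{\ell,\tau\}$ be the number of vectors spanning $\mathcal W$. Their Gram matrix in the $A$-inner product is formed once per cycle in $O(n\nu^2)$ operations. Only two of the vectors change in a step, so it is updated in $O(n\nu)$ operations. If the vectors are dependent, the small system is still consistent and can be solved by Cholesky factorization with pivoting. The largest components are found by linear-time selection. With $a_0=1-\tau^{-1/2}$, the odd function $\phi'$ is given for $a\ge0$ by
\[
\phi'(a)=\tfrac13\big((1-\min\{a,a_0\})^{-3}-1\big)+\tau^2\max\{a-a_0,0\}.
\]
Hence a step costs $O(n(m+\log\tau)+m^3)$ operations on average. For a dense matrix and $m\ge\log_2n$, this is the order of a step of the original $m$D-SPM. For a sparse matrix, the work on the additional vectors may dominate.

\head{5. Examples}

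The comparisons in this section concern proved bounds. No computations are reported.

\bigskip
\noindent{\bf Example 1.} Let $x_*$ be $s$-sparse with $s\ge m$. Table 1 lists the numbers of columns used, counted with repetition, as bounded in terms of $n$, $s$ and $\kappa$. Constants and powers of $\log(1/\varepsilon)$ are omitted.

\begin{table}[ht]
\centering
\caption{Bounds on the number of columns used}\vspace{0.3cm}
\begin{tabular}{lcc}
\hline
Method & Bound & $s=\sqrt n$, $\kappa=n$\\ \hline
$m$D-SPM \cite{Sal} & $n\kappa$ & $n^2$\\
Conjugate gradients \cite{Saad}, and \cite{LS} & $n\sqrt\kappa$ & $n^{3/2}$\\
Fully corrective selection \cite{SSZ} & $\min\{n,s\kappa\}^2$ & $n^2$\\
Regularized thresholding \cite{AS} & $\kappa\min\{n,s\kappa\}$ & $n^2$\\
\cite{GM}, if $x_*$ lies in the unit simplex & $s\kappa$ & $n^{3/2}$\\
Algorithm 1 & $\min\{s\kappa,\sqrt{ns\kappa}\}$ & $n^{5/4}$\\ \hline
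\end{tabular}
\end{table}

In the case of the last column, Algorithm 1 with $m=\lceil\log_2n\rceil$ reduces the squared error of a dense system by the factor $\varepsilon$ in $O(n^{9/4}\log(2/\varepsilon))$ operations. The other bounds give at least $n^{5/2}$. The methods of \cite{LS,RK,DNRY,DS} can use finer information on the spectrum, and their bounds may be better than ours when the eigenvalues decay quickly.

\bigskip
\noindent{\bf Example 2.} This example shows that $K_s$ can be much smaller than $s\kappa/m$. Let $A$ be the seven-point Dirichlet Laplacian, with diagonal entries $6$, on a cube of $n$ points of $\mathbb Z^3$. Then $6\le L\le12$ and $\lambda_{\min}(A)$ has order $n^{-2/3}$. Testing $\Gamma_n$ with a constant vector and using (\ref{Ks}), we see that $K_n$ has order $n^{5/3}/m$. This is the number of steps per digit given by (\ref{old}) or (\ref{nut}).

The matrix $6A^{-1}$ is the Green function of the simple random walk killed on leaving the cube. It is bounded by the Green function on $\mathbb Z^3$, so $0\le(A^{-1})_{ij}\le c/(1+|i-j|)$ with an absolute constant $c$ \cite[Section 1.5]{Law}. The row sums of any principal submatrix of $A^{-1}$ of order $s$ are therefore $O(s^{2/3})$, and so is its largest eigenvalue. Hence $K_s=O(s^{5/3}/m)$. By Theorem 2, for every $b$ and every $m\le s\le n$, the accuracy $\sigma_s^2+\varepsilon\|d_0\|_A^2$ is reached in $O((s^{5/3}/m)\log(2/\varepsilon))$ steps. This number does not depend on the size of the grid, although $\kappa$ grows with it.

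\head{6. Conclusion}

For SPD systems, one additional projection of logarithmic dimension per step makes the $m$D-SPM adapt to the solution. The error of the best $s$-term approximation, for any $s\ge m$, is approached at a linear rate. In that rate, the quantity $n\kappa$ of \cite{Sal} is replaced by a constant multiple of $\min\{s\kappa,\sqrt{ns\kappa}\}$. The first of these two orders cannot be improved in the range of Theorem 3. The constant obtained in Theorem 2 is large and has not been optimized, but by (\ref{keep}) the earlier estimate remains valid at every step. The behaviour of the method in floating point arithmetic has not been studied here.

\begin{thebibliography}{99}\small

\bibitem{ALK} T. Alamo, D. Limon and P. Krupa, Restart FISTA with global linear convergence, Proc. European Control Conference, 2019.

\bibitem{AB} J.-Y. Audibert and S. Bubeck, Minimax policies for adversarial and stochastic bandits, Proc. COLT, 2009.

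\bibitem{AS} K. Axiotis and M. Sviridenko, Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime, Proc. ICML, 2022.

\bibitem{CL} N. Cesa-Bianchi and G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore, Adaptive wavelet methods for elliptic operator equations: convergence rates, Math. Comp. 70 (2001) 27--75.

\bibitem{DNRY} M. Derezi\'nski, D. Needell, E. Rebrova and J. Yang, Randomized Kaczmarz methods with beyond-Krylov convergence, arXiv:2501.11673.

\bibitem{DS} M. Derezi\'nski and A. Sidford, Approaching optimality for solving dense linear systems with low-rank structure, arXiv:2507.11724.

\bibitem{GHS} T. Gantumur, H. Harbrecht and R. Stevenson, An optimal adaptive wavelet method without coarsening of the iterands, Math. Comp. 76 (2007) 615--629.

\bibitem{GM} D. Garber and O. Meshi, Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes, Proc. NIPS, 2016.

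\bibitem{Jing} Y.-F. Jing and T.-Z. Huang, On a new iterative method for solving linear systems and comparison results, J. Comput. Appl. Math. 220 (2008) 74--84.

\bibitem{JKT} A. Juditsky, A. Kulunchakov and H. Tsyntseus, Sparse recovery by reduced variance stochastic approximation, Inf. Inference 12 (2023).

\bibitem{Law} G. F. Lawler, Intersections of Random Walks, Birkh\"auser, 1991.

\bibitem{LS} Y. T. Lee and A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, Proc. FOCS, 2013.

\bibitem{LFM} H. Lu, R. M. Freund and V. Mirrokni, Accelerating greedy coordinate descent methods, arXiv:1806.02476.

\bibitem{NZ} G. Narkiss and M. Zibulevsky, Sequential subspace optimization method for large-scale unconstrained problems, Technical report, Technion, 2005.

\bibitem{Nat} B. K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995) 227--234.

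\bibitem{Nut1} J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke, Coordinate descent converges faster with the Gauss-Southwell rule than random selection, Proc. ICML, 2015.

\bibitem{Nut2} J. Nutini, I. Laradji and M. Schmidt, Let's make block coordinate descent converge faster, arXiv:1712.08859.

\bibitem{Pet} G. Petrova, Rescaled pure greedy algorithm for Hilbert and Banach spaces, Appl. Comput. Harmon. Anal. 41 (2016) 852--866.

\bibitem{RK} A. Rodomanov and D. Kropotov, A randomized coordinate descent method with volume sampling, arXiv:1904.04587.

\bibitem{Saad} Y. Saad, Iterative Methods for Sparse Linear Systems, 2nd ed., SIAM, 2003.

\bibitem{Sal} D. K. Salkuyeh, A generalization of the 2D-DSPM for solving linear system of equations, arXiv:0906.1798.

\bibitem{SSZ} S. Shalev-Shwartz, N. Srebro and T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010) 2807--2832.

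\bibitem{Ujevic} N. Ujevi\'c, A new iterative method for solving linear systems, Appl. Math. Comput. 179 (2006) 725--730.

\end{thebibliography}
\end{document}
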